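# Onsager–Machlup functionals of projected Gaussian measures: arbitrary means, sharp cap asymptotics and Banach spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Project a non-degenerate Gaussian measure with mean $m$ and covariance $C$ radially onto the unit sphere of an infinite-dimensional separable Hilbert space. For $m=0$, Lambley, Sullivan and Taylor showed that the Onsager–Machlup functional of the projection is finite only on the leading eigenspace of $C$. We settle the question for every mean. An exhaustive Onsager–Machlup functional exists if and only if a weak mode exists, and this happens if and only if
$$\langle (C+\rho^2)^{-1}m,m\rangle=O\big(\operatorname{tr}C(C+\rho^2)^{-1}\big)\quad\text{as }\rho\to0.$$
Under this condition we identify the functional, and show that the Cameron–Martin norm of the centre of a small cap acts on its mass as a rescaling of the radius. For $m=0$ we obtain exact asymptotics of cap masses, uniformly in the centre. The rescaling law also holds for non-degenerate centred Gaussian measures on infinite-dimensional separable Banach spaces with Fréchet differentiable norm, and for Besov measures of exponent $1\le p\le2$ on $\ell^q$, $1<q<\infty$.

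**Keywords.** Angular central Gaussian measure • maximum a posteriori estimation • Onsager–Machlup functional • projected normal measure

**2020 Mathematics Subject Classification.** 28C20 • 60B05 • 60G15

## 1 Introduction

On spaces with no Lebesgue measure, the Onsager–Machlup (OM) functional replaces the negative log-density by comparing the masses of small balls (Dürr and Bach, 1978). Its minimisers serve as maximum a posteriori (MAP) estimators (Dashti et al., 2013; Ayanbayev et al., 2022).

Lambley et al. (2026, Theorem 3.1) computed this functional for the angular central Gaussian (ACG) measure, the radial projection of a centred non-degenerate Gaussian onto an infinite-dimensional Hilbert sphere. It is zero on the unit vectors of the leading eigenspace $L$ of the covariance, and $+\infty$ elsewhere. To our knowledge this is the only earlier result of its kind. It requires a zero mean and a Hilbert norm, gives no rate, and does not compare two points outside $L$. Its authors ask whether projections of other measures degenerate in the same way.

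We improve that theorem in four respects. The first three concern non-degenerate Gaussians on a Hilbert space.

- Theorem 3.1 allows an arbitrary mean. It gives a necessary and sufficient condition for an exhaustive OM functional to exist, and identifies the functional. Informally, the mean must be no rougher than a typical centred sample. If it is rougher, there is not even a weak mode.
- Theorem 3.2 shows, under the same condition, that points of finite Cameron–Martin norm are ranked by that norm, and lie above all other points.
- Theorem 3.4 gives, for zero mean, the exact asymptotics of every small cap, with an error bound uniform in the centre.
- Theorem 3.5 extends the ranking to centred Gaussians on Banach spaces with Fréchet differentiable norm and to a class of Besov measures. Under a symmetry assumption it also gives their OM functionals.

Our Hilbert-space estimates use exponential tilting, a standard tool for Gaussian balls since Sytaya (1974); see also Kuelbs et al. (1994) and Rozovskii (2009). Dereich and Lifshits (2005) study balls centred at a typical sample, which is the borderline case of our condition. A cap mass is a tail probability for a ratio of quadratic forms, and Butler and Paolella (2008) analyse such tails in fixed finite dimension. The use of rapid variation of ball masses in this problem is due to Lambley et al. (2026).

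Section 2 fixes notation, and Section 3 states and proves the four theorems. Section 4 treats MAP estimators and strong modes. Section 5 lists what remains open.

## 2 Notation and background

### 2.1 General notation

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space, and give its unit sphere $\mathcal S$ the angular metric. We write $B(x,r)$ for open balls in the ambient space and $B_{\mathcal S}(v,\theta)$ for open balls, or *caps*, in $\mathcal S$. For $0<\theta<\pi/2$, the cone over a cap is
$$K(v,\theta)=\{x:\langle x,v\rangle>\|x\|\cos\theta\}=\bigcup_{t>0}B(tv,t\sin\theta).\tag{2.1}$$
The variables $\xi_0,\xi_1,\dots$ are independent and standard normal.

### 2.2 Gaussian measures

Throughout, $C$ is a positive definite, self-adjoint, trace-class operator with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenbasis $(\psi_n)$. Put $x_n=\langle x,\psi_n\rangle$ and $L=\ker(C-\lambda_1)$. Let $P_L$ and $P_d$ be the orthogonal projections onto $L$ and $\operatorname{span}\{\psi_1,\dots,\psi_d\}$.

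The Cameron–Martin norm is $|x|_C=(\sum x_n^2/\lambda_n)^{1/2}\in[0,\infty]$, and $H_C$ is the space on which it is finite. The minimisers of $|\cdot|_C$ on $\mathcal S$ are the points of $\mathcal S\cap L$.

For $\rho>0$ define
$$\langle x,y\rangle_\rho=\langle(C+\rho^2)^{-1}x,y\rangle,\qquad N(\rho)=\sum_n\frac{\lambda_n}{\lambda_n+\rho^2},\qquad D(\rho)=\prod_n\Big(1+\frac{\lambda_n}{\rho^2}\Big)^{-1/2},$$
and let $|x|_\rho$ be the norm of $\langle\cdot,\cdot\rangle_\rho$. As $\rho\downarrow0$, we have $|x|_\rho\uparrow|x|_C$ and $N(\rho)\uparrow\infty$.

Let $X$ have the Gaussian law $\gamma_{m,C}$ with mean $m\in\mathcal H$ and covariance $C$. Completing the square in each coordinate gives
$$\mathbb E\big[e^{-\|X\|^2/2\rho^2}g(X/\rho)\big]=D(\rho)\,e^{-|m|_\rho^2/2}\,\mathbb E\,g(Y)\tag{2.2}$$
for measurable $g\ge0$. Here $Y$ is Gaussian with mean $\rho(C+\rho^2)^{-1}m$ and covariance $C(C+\rho^2)^{-1}$.

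We shall compare cap masses with the two functions
$$\Psi_m(\rho)=\frac{D(\rho)}{\rho}\,e^{-|m|_\rho^2/2},\qquad\Theta_m(\rho)=\frac{\Psi_0(\rho)}{\sqrt{1+|m|_\rho^2}}.$$
For $0<\kappa<1$ we have $N(\rho)\le N(\kappa\rho)\le\kappa^{-2}N(\rho)$ and $|m|_\rho\le|m|_{\kappa\rho}\le\kappa^{-1}|m|_\rho$. Integrating the identity $\rho D'/D=N$ therefore gives
$$\frac{\Psi_m(\kappa\rho)}{\Psi_m(\rho)}\le\kappa^{N(\rho)-1},\qquad e^{-N(\rho)/2\kappa^2}\le\frac{\Theta_m(\kappa\rho)}{\Theta_m(\rho)}\le\kappa^{N(\rho)-1}.\tag{2.3}$$

If $v\in H_C$ and $m\in\mathcal H$, then as $\rho\to0$,
$$\langle v,m\rangle_\rho^2=o\big(|m|_\rho^2+N(\rho)\big),\qquad\|\rho(C+\rho^2)^{-1}v\|\to0.\tag{2.4}$$
The first claim holds because $|\langle v,m\rangle_\rho|\le|P_dv|_C|P_dm|_C+|v-P_dv|_C|m|_\rho$ for every $d$. The second follows by dominated convergence.

We also use that Gaussian measures, and the product measures in Theorem 3.5, are log-concave (Borell, 1974). For a symmetric log-concave $\mu$ this gives Anderson's inequality $\mu(B(x,r))\le\mu(B(0,r))$.

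### 2.3 Onsager–Machlup functionals and modes

Let $\mu$ be a probability measure of full support on a separable metric space. A function $I$ with values in $\mathbb R\cup\{+\infty\}$, not identically $+\infty$, is an *exhaustive OM functional* for $\mu$ if
$$\lim_{r\to0}\frac{\mu(B(x,r))}{\mu(B(y,r))}=e^{I(y)-I(x)}\quad\text{for all }x\text{ and all }y\text{ with }I(y)<\infty.$$

A point $x$ is a *weak mode* if $\liminf_{r\to0}\mu(B(x,r))/\mu(B(y,r))\ge1$ for every $y$. It is a *strong mode* if $\mu(B(x,r))/\sup_y\mu(B(y,r))\to1$. Strong modes are weak modes. When an exhaustive OM functional exists, the weak modes are its minimisers (Ayanbayev et al., 2022, Proposition 4.1).

### 2.4 Projected normal measures

The *projected normal measure* $\nu_{m,C}$ is the law of $X/\|X\|$ for $X\sim\gamma_{m,C}$ (Wang and Gelfand, 2013). It has full support, and $\nu_{m,C}(B_{\mathcal S}(v,\theta))=\gamma_{m,C}(K(v,\theta))$. The case $m=0$ is the ACG measure (Tyler, 1987).

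**Definition 2.1.** The mean $m$ is *admissible* if $\limsup_{\rho\to0}|m|_\rho^2/N(\rho)<\infty$.

Note that $N(\rho)$ is the expectation of $|x|_\rho^2$ under $\gamma_{0,C}$.

## 3 Main results

**Theorem 3.1.** *For every $m\in\mathcal H$, the following are equivalent:*

*(a) $m$ is admissible;*

*(b) $\nu_{m,C}$ has an exhaustive OM functional;*

*(c) $\nu_{m,C}$ has a weak mode.*

*When they hold, the functional is, up to an additive constant, $0$ on $\mathcal S_\star$ and $+\infty$ elsewhere, where*
$$\mathcal S_\star=\begin{cases}\mathcal S\cap L,&\text{if }P_Lm=0,\\ \{P_Lm/\|P_Lm\|\},&\text{if }P_Lm\ne0.\end{cases}$$
*When they fail, for each $v\in\mathcal S$ there is a dense $G_\delta$ set of $w\in\mathcal S$ for which*
$$\limsup_{\theta\to0}\frac{\nu_{m,C}(B_{\mathcal S}(w,\theta))}{\nu_{m,C}(B_{\mathcal S}(v,\theta))}=\infty.\tag{3.1}$$

The theorem of Lambley et al. (2026) is the case $m=0$. The next result describes the points at which the functional is infinite.

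**Theorem 3.2.** *Let $m$ be admissible and $\nu=\nu_{m,C}$. For $v\in\mathcal S$ and $0<a<\infty$,*
$$\lim_{\theta\to0}\frac{\nu(B_{\mathcal S}(v,\theta))}{\Psi_m(\theta/a)}=\begin{cases}0,&a<|v|_C,\\ \infty,&a>|v|_C.\end{cases}\tag{3.2}$$
*Consequently, for $u\in\mathcal S$, $v\in\mathcal S\cap H_C$ and $\kappa>0$,*
$$\lim_{\theta\to0}\frac{\nu(B_{\mathcal S}(u,\kappa\theta))}{\nu(B_{\mathcal S}(v,\theta))}=\begin{cases}0,&\kappa<|u|_C/|v|_C,\\ \infty,&\kappa>|u|_C/|v|_C.\end{cases}\tag{3.3}$$

**Remark 3.3.** (a) If $\sum_{n\le k}m_n^2/\lambda_n=O(k)$, then summation by parts against the decreasing weights $\lambda_n/(\lambda_n+\rho^2)$ shows that $m$ is admissible. Thus every $m\in H_C$ is admissible. By the strong law of large numbers, so is $\gamma_{0,C}$-almost every $m$.

(b) If $\sum_{n>k}\lambda_n=O(k\lambda_k)$, the condition in (a) is also necessary, as one sees by taking $\rho^2=\lambda_k$. For example, let $\lambda_n\asymp n^{-2\alpha}$ and $|m_n|\asymp n^{-\beta}$ with $\alpha,\beta>1/2$. Then $m$ is admissible exactly when $\beta\ge\alpha$, whereas $m\in H_C$ requires $\beta>\alpha+1/2$.

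(c) Inadmissible means exist for every $C$. Indeed $\rho^2N(\rho)\to0$, and $|m|_\rho^2\ge m_n^2/2\rho^2$ when $\rho^2=\lambda_n$. So $m=\sum_k2^{-k}\psi_{n_k}$ is inadmissible if $n_k$ grows fast enough.

(d) For Brownian motion in $L^2[0,1]$ we have $D(\rho)=\cosh(1/\rho)^{-1/2}$. Hence (3.2) gives $\theta\log\nu_{0,C}(B_{\mathcal S}(v,\theta))\to-\tfrac12\|v'\|_{L^2}$ for $v\in\mathcal S\cap H_C$.

For the ACG measure the asymptotics can be made exact. The function $\rho\mapsto\rho|v|_\rho$ increases strictly from $0$ to $1$ for each $v\in\mathcal S$.

**Theorem 3.4.** *There is an absolute constant $A$ with the following property. Let $v\in\mathcal S$ and $0<\theta<\pi/2$, and let $\rho$ solve $\rho|v|_\rho=\sin\theta$. If $N(\rho)\ge2$, then*
$$\nu_{0,C}(B_{\mathcal S}(v,\theta))=\frac{\Psi_0(\rho)\cos\theta}{\sqrt{2\pi N(\rho)}\;\|C^{1/2}(C+\rho^2)^{-1}v\|}\,(1+\varepsilon),\qquad|\varepsilon|\le\frac A{N(\rho)}.$$
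*Moreover $\rho\le\sqrt{\lambda_1}\tan\theta$, so $\varepsilon\to0$ as $\theta\to0$, uniformly in $v\in\mathcal S$.*

The last theorem concerns other spaces and other measures.

**Theorem 3.5.** *Let $\mathcal X$ be an infinite-dimensional separable real Banach space whose norm is Fréchet differentiable away from $0$. Give its unit sphere $\mathcal S$ the norm distance. Let $\nu$ be the radial projection of a measure $\mu$ of one of the following types.*

*(G) $\mu$ is centred Gaussian with full support. Here $p=2$ and $|\cdot|$ is the Cameron–Martin norm, set to $+\infty$ off the Cameron–Martin space.*

*(B) $\mathcal X=\ell^q$ with $1<q<\infty$, and $\mu$ is the law of $(\sigma_n\zeta_n)_n$, where $\sigma_n>0$ and $\sum\sigma_n^q<\infty$. The $\zeta_n$ are independent with density proportional to $e^{-|x|^p/p}$, where $1\le p\le2$. Here $|h|=(\sum|h_n/\sigma_n|^p)^{1/p}$.*

*Then (3.3) holds with $|\cdot|$ in place of $|\cdot|_C$, for all $u,v\in\mathcal S$ with $|v|<\infty$. In particular, all weak modes of $\nu$ lie in the non-empty set $\mathcal S_\star$ of minimisers of $|\cdot|$ on $\mathcal S$.*

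*If the linear isometries preserving $\mu$ act transitively on $\mathcal S_\star$, then $\nu$ has an exhaustive OM functional equal to $0$ on $\mathcal S_\star$ and $+\infty$ elsewhere.*

**Example 3.6.** Transitivity holds whenever $\mathcal S_\star$ is a pair of antipodal points. It also holds in case (B) whenever $p\ne q$, by sign changes and permutations of coordinates with equal $\sigma_n$:

- If $p<q$, then $|v|\ge\|v\|_{\ell^p}/\max\sigma_n\ge\|v\|_{\ell^q}/\max\sigma_n$. So $\mathcal S_\star$ consists of the signed coordinate vectors with maximal $\sigma_n$.
- If $p>q$, the equality case of Hölder's inequality shows that $\mathcal S_\star$ consists of the normalisations of $(\pm\sigma_n^{p/(p-q)})_n$, with all choices of signs.

In the second case, which includes Gaussians on $\ell^q$ with $q<2$, the modes span an infinite-dimensional space.

### 3.1 Finite-dimensional calculations

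This subsection is motivation only. In $\mathbb R^d$ the ACG density is proportional to $|v|_C^{-d}$ (Tyler, 1987), so the ratio in (3.3) tends to $\kappa^{d-1}(|v|_C/|u|_C)^d$. Letting $d\to\infty$ suggests the threshold in Theorem 3.2. The finite-dimensional OM functional $d\log|v|_C$ thus survives as a change of radius.

With a mean, the density is proportional to $\int_0^\infty t^{d-1}e^{-|tv-m|_C^2/2}\,dt$. For bounded $|m|_C$ and large $d$, the integrand peaks near $t=\sqrt d/|v|_C$, and the mean changes the log-density by about $\sqrt d\,\langle C^{-1}v,m\rangle/|v|_C$. This is too small to compete with $d\log|v|_C$, but large enough to break ties within $L$. In the proof below, $N(\rho)$ plays the part of $d$.

### 3.2 Proof of Theorems 3.1 and 3.2

Write $s=\sin\theta$ and $\nu[v,s]=\nu_{m,C}(B_{\mathcal S}(v,\theta))$. We abbreviate $N=N(\rho)$ and set
$$M(x)=N+\|\rho(C+\rho^2)^{-1}x\|^2,\qquad\text{so that}\quad N\le M(x)\le N+|x|_\rho^2.$$
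The argument uses Lemmas 3.7–3.9, which are proved after it. In Steps 1–3 the mean is admissible, and we fix $b>0$ with $|m|_\rho^2\le bN$ for small $\rho$.

By (2.3), $\Psi_m$ is increasing near $0$. Since the conditions on $a$ in (3.2) are open, it suffices to prove (3.2) with $\Psi_m(s/a)$ in the denominator.

**Step 1: The upper bound in (3.2).** Let $a<|v|_C$ and $\rho=s/a$. If $v\in H_C$, choose $\kappa<1$ with $a/\kappa<|v|_C$. Lemma 3.7(ii), applied with $a/\kappa$, and (2.3) give
$$\nu[v,s]\le\Psi_m(\kappa\rho)e^{o(N)}\le\kappa^{N-1}e^{o(N)}\Psi_m(\rho)=o(\Psi_m(\rho)).$$
If $v\notin H_C$, choose $\kappa<e^{-b/2}$. Lemma 3.7(i), applied with $a/\kappa$, gives
$$\nu[v,s]=O(\Psi_0(\kappa\rho))=O\big(\kappa^Ne^{bN/2}\Psi_m(\rho)\big)=o(\Psi_m(\rho)).$$

**Step 2: The lower bound in (3.2).** Let $|v|_C<a_2<a_1<a$, and put $\rho=s/a$ and $M_0=M(m)\ge N$. Consider $t\in[\sqrt{M_0}/a_1,\sqrt{M_0}/a_2]$. By (2.4) and admissibility, uniformly in such $t$,
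$$M(m-tv)=(1+o(1))M_0,\qquad|m-tv|_\rho^2\le|m|_\rho^2+\big(|v|_C^2/a_2^2+o(1)\big)M_0.$$
Since $(ts/\rho)^2\ge(a/a_1)^2M_0$, Lemma 3.8 applies for small $s$. It yields
$$\frac{\nu[v,s]}{\Psi_m(\rho)}\ge\frac{\log(a_1/a_2)}{6a}\exp\Big(\frac{M_0}2\Big(1-\frac{|v|_C^2}{a_2^2}-o(1)\Big)\Big)\longrightarrow\infty.$$

This proves (3.2). To obtain (3.3), choose $a$ strictly between $|v|_C$ and $|u|_C/\kappa$, and compare both caps with $\Psi_m(\theta/a)$.

**Step 3: Identify the functional.** By (3.3) with $\kappa=1$, caps centred outside $L$ are negligible relative to caps centred in $L$. It remains to compare points of $\mathcal S\cap L$.

If $P_Lm=0$, every orthogonal map of $L$, extended by the identity, preserves $\gamma_{m,C}$. All caps of a given radius centred in $\mathcal S\cap L$ then have the same mass.

Otherwise let $e=P_Lm/\|P_Lm\|$ and $v\in\mathcal S\cap L$ with $v\ne e$. The reflection $U$ in $(e-v)^\perp$ commutes with $C$ and exchanges $e$ and $v$. Therefore
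$$\nu[v,s]=\gamma_{Um,C}(K(e,\theta))=\int_{K(e,\theta)}\exp\Big(-\frac{\|P_Lm\|}{\lambda_1}\langle e-v,x\rangle\Big)\,\gamma_{m,C}(dx).$$
On $K(e,\theta)$ we have $\langle e-v,x\rangle\ge(1-\langle e,v\rangle-\tan\theta)\langle x,e\rangle$. So there is $\beta>0$ such that, for small $\theta$,
$$\frac{\nu[v,s]}{\nu[e,s]}\le\mathbb E\big[e^{-\beta\langle X,e\rangle}\,\big|\,X\in K(e,\theta)\big].$$
This tends to zero by Lemma 3.9. Hence (a) implies (b) with the stated functional, and also (c).

**Step 4: For inadmissible $m$, every fixed centre is light along a sequence.** We claim that
$$\liminf_{s\to0}\frac{\nu[v,s]}{\Theta_m(s/a)}=0\qquad\text{for all }v\in\mathcal S\text{ and }a>0.\tag{3.4}$$
If $v\notin H_C$, apply Lemma 3.7(i) with $2a$, and then (2.3).

If $v\in H_C$, choose $\kappa<1$ with $\kappa a<|v|_C$, and put $\rho=s/(\kappa a)$. Lemma 3.7(ii) and the lower bound in (2.3) give
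$$\frac{\nu[v,s]}{\Theta_m(\kappa\rho)}\le\sqrt{1+|m|_\rho^2}\,\exp\Big(-\frac{|m|_\rho^2}2+\frac N{2\kappa^2}+o\big(|m|_\rho^2+N\big)\Big).$$
The right-hand side tends to zero along any null sequence of $\rho$ on which $|m|_\rho^2/N\to\infty$.

**Step 5: Moving centres are heavy.** Let $u\in\mathcal S\cap H_C$. We construct $a'>0$ and points $w_s\in\mathcal S$ with
$$w_s\to u,\qquad\nu[w_s,s]\ge\Theta_m(s/a')\quad\text{for all small }s.\tag{3.5}$$
The idea is to choose a ray that passes through the mean shifted by a Cameron–Martin vector. Put
$$h=|u|_C,\qquad a^2=2+9h^2,\qquad\rho=s/a,\qquad R=\|m+\sqrt N u\|,\qquad w_s=(m+\sqrt Nu)/R.$$
Then $w_s\to u$ and $R^2/N\to1$.

Let $t=(1+\delta)R$ with $0\le\delta\le(1+|m|_\rho^2)^{-1/2}$. For small $s$,
$$|tw_s-m|_\rho=|(1+\delta)\sqrt Nu+\delta m|_\rho\le2h\sqrt N+1\le3h\sqrt N.$$
Thus $9\le M(m-tw_s)\le(1+9h^2)N$, while $(ts/\rho)^2\ge a^2R^2$. Lemma 3.8 applies for small $s$. Using $\log(1+x)\ge x/2$ on $[0,1]$, it gives
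$$\nu[w_s,s]\ge\frac1{12a}\,e^{-9h^2N/2}\,\Theta_m(\rho).$$
By (2.3), this is at least $\Theta_m(e^{-5h^2}\rho)$ for small $s$. So (3.5) holds with $a'=ae^{5h^2}$.

**Step 6: Apply Baire's theorem.** Let $m$ be inadmissible and fix $v\in\mathcal S$. For $k\in\mathbb N$ put
$$O_k=\{w\in\mathcal S:\nu[w,s]>k\,\nu[v,s]\text{ for some }0<s<1/k\}.$$
Caps are open, so $w\mapsto\nu[w,s]$ is lower semicontinuous by Fatou's lemma. Hence $O_k$ is open.

By (3.4) and (3.5), every point of the dense set $\mathcal S\cap H_C$ is a limit of points of $O_k$. Since $\mathcal S$ is complete, $\bigcap_kO_k$ is a dense $G_\delta$ set, and each of its points satisfies (3.1).

Thus $v$ is not a weak mode, and no exhaustive OM functional can be finite at $v$. As $v$ was arbitrary, (b) and (c) both fail. ∎

We now prove the three lemmas. None of them assumes admissibility.

**Lemma 3.7.** *Let $v\in\mathcal S$, $0<a<|v|_C$ and $\rho=s/a$. As $s\to0$:*

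*(i) $\nu[v,s]=O(\Theta_m(\rho))$;*

*(ii) if $v\in H_C$, then $\nu[v,s]\le\Psi_m(\rho)\exp\big(o(|m|_\rho^2+N)\big)$.*

*Proof.* For small $s$, the quantity $\Delta=|v|_\rho^2-a^2$ is positive and bounded away from zero. On the cone we have $\langle x,v\rangle^2/(1-s^2)>\|x\|^2$. Markov's inequality and (2.2) therefore give
$$\nu[v,s]\le D(\rho)e^{-|m|_\rho^2/2}\;\mathbb E\exp\frac{\langle Y,v\rangle^2}{2(1-s^2)}.$$
The variable $\langle Y,v\rangle$ is normal with mean $\rho\langle v,m\rangle_\rho$ and variance $1-\rho^2|v|_\rho^2=1-s^2-\rho^2\Delta$. Evaluating the expectation gives
$$\nu[v,s]\le\frac{\Psi_0(\rho)}{\sqrt\Delta}\,e^{-E/2},\qquad E=|m|_\rho^2-\frac{\langle v,m\rangle_\rho^2}\Delta=\min_{t\in\mathbb R}\big(|tv-m|_\rho^2-a^2t^2\big).\tag{3.6}$$
Together with (2.4), this proves (ii).

For (i), choose $d$ and $\eta\in(0,1)$ with $(1-\eta)|P_dv|_C^2>a^2+2\eta$. There is a constant $A_0$ such that, for all real $t$ and small $\rho$,
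$$(1-\eta)|tv-m|_\rho^2\ge(1-\eta)|P_d(tv-m)|_\rho^2\ge(a^2+\eta)t^2-A_0.$$
At the minimising $t$ in (3.6) we thus have $E+A_0\ge\eta(|tv-m|_\rho^2+t^2)\ge0$. Since $|m|_\rho\le|tv-m|_\rho+|t||v|_\rho$, the Cauchy–Schwarz inequality gives
$$1+|m|_\rho^2\le(1+|v|_\rho^2)\big(1+(E+A_0)/\eta\big).$$
The ratio $(1+|v|_\rho^2)/\Delta$ is bounded. So is $e^{-E}(1+(E+A_0)/\eta)$ for $E\ge-A_0$. Hence (3.6) implies (i). ∎

**Lemma 3.8.** *Let $v\in\mathcal S$, $0<s\le1/2$, $\rho>0$ and $0<t_1<t_2$. Write $M_t=M(m-tv)$, and suppose that $(ts/\rho)^2\ge M_t+3\sqrt{M_t}$ on $[t_1,t_2]$. Then*
$$\nu[v,s]\ge\frac{\log(t_2/t_1)}{6s}\,D(\rho)\inf_{t_1\le t\le t_2}\exp\Big(\tfrac12\big(M_t-3\sqrt{M_t}-|m-tv|_\rho^2\big)\Big).$$

*Proof.* If $x\in B(tv,ts)$, then $\|x\|/t\in[1-s,1+s]$. For fixed $x$, the set of such $t$ therefore has $dt/t$-measure at most $\log\frac{1+s}{1-s}\le3s$. By (2.1) and Tonelli's theorem,
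$$\nu[v,s]\ge\frac1{3s}\int_{t_1}^{t_2}\gamma_{m-tv,C}(B(0,ts))\,\frac{dt}t.\tag{3.7}$$

Apply (2.2) with mean $m-tv$. The covariance of $Y$ is at most the identity, so $\|Y\|^2$ has mean $M_t$ and variance at most $4M_t$. By Chebyshev's inequality, $\big|\|Y\|^2-M_t\big|<3\sqrt{M_t}$ with probability at least $1/2$. Hence
$$\gamma_{m-tv,C}(B(0,ts))=D(\rho)e^{-|m-tv|_\rho^2/2}\,\mathbb E\big[e^{\|Y\|^2/2};\|Y\|<ts/\rho\big]\ge\tfrac12D(\rho)\,e^{(M_t-3\sqrt{M_t}-|m-tv|_\rho^2)/2}.$$
Substituting this into (3.7) proves the lemma. ∎

**Lemma 3.9.** *Let $e\in\mathcal S\cap L$, $X\sim\gamma_{m,C}$ and $\tau=\langle X,e\rangle$. Conditionally on $X\in K(e,\theta)$, we have $\tau\to\infty$ and $\tau\tan\theta\to0$ in probability as $\theta\to0$.*

*Proof.* The vector $W=X-\tau e$ is independent of $\tau$, and the conditioning event is $\{\|W\|<\tau\tan\theta\}$. Put $G(r)=\mathbb P[\|W\|<r]>0$.

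We first show that $G(r)/G(2r)\to0$ as $r\to0$. Write $\|W\|^2=V_1+V_2$, where $V_1$ collects the first $d$ coordinates of $W$ in an eigenbasis of $e^\perp$. These coordinates have a continuous positive density, so $\mathbb P[V_1<y]\sim\omega y^{d/2}$ as $y\to0$, for some $\omega>0$. By independence, $G(r)\sim\omega\,\mathbb E(r^2-V_2)_+^{d/2}$. Since $(r^2-V_2)_+\le\frac14(4r^2-V_2)_+$, we get $\limsup G(r)/G(2r)\le2^{-d}$ for every $d$.

Now, for fixed $R,\epsilon>0$,
$$\mathbb P[\tau\le R\mid X\in K(e,\theta)]\le\frac{G(R\tan\theta)}{\mathbb P[\tau>2R]\,G(2R\tan\theta)}\to0,$$
$$\mathbb P[\tau\tan\theta>2\epsilon\mid X\in K(e,\theta)]\le\frac{\mathbb P[\tau\tan\theta>2\epsilon]}{\mathbb P[\tau\tan\theta>\epsilon]\,G(\epsilon)}\to0.\qquad∎$$

### 3.3 Proof of Theorem 3.4

The bound on $\rho$ follows from $\sin^2\theta=\rho^2|v|_\rho^2\ge\rho^2/(\lambda_1+\rho^2)$.

**Step 1: Diagonalise the cone.** For $X\sim\gamma_{0,C}$, the variable $\|X\|^2-\sec^2\theta\,\langle X,v\rangle^2$ is the Gaussian quadratic form of the trace-class operator
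$$T=C-\sec^2\theta\,(C^{1/2}v)\otimes(C^{1/2}v).$$
Put $g(z)=\langle(I+zC)^{-1}v,v\rangle$. The determinant formula for a rank-one perturbation gives, for $z>0$,
$$\det(I+zT)=\det(I+zC)\,\sec^2\theta\,\big(g(z)-\sin^2\theta\big).\tag{3.8}$$
Since $g'<0$ and $g(\rho^{-2})=\sin^2\theta$, the only positive zero is $z=\rho^{-2}$, and it is simple. So $T$ has exactly one negative eigenvalue, namely $-\rho^2$. By the min-max principle, its positive eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ satisfy $\lambda_{n+1}\le\alpha_n\le\lambda_n$.

Let $Z=\rho^{-2}\sum_{n\ge1}\alpha_n\xi_n^2$. By symmetry, the cap has mass
$$\tfrac12\mathbb P[\xi_0^2>Z]=\frac1{\sqrt{2\pi}}\,\mathbb E\big[e^{-Z/2}\phi(Z)\big],\qquad\phi(z)=e^{z/2}\int_{\sqrt z}^\infty e^{-x^2/2}\,dx.$$
Divide (3.8) by $1-\rho^2z$ and let $z\to\rho^{-2}$. Since $-\rho^{-2}g'(\rho^{-2})=\rho^2\|C^{1/2}(C+\rho^2)^{-1}v\|^2$, we obtain
$$\mathbb E\,e^{-Z/2}=\prod_n(1+\alpha_n/\rho^2)^{-1/2}=\frac{\Psi_0(\rho)\cos\theta}{\|C^{1/2}(C+\rho^2)^{-1}v\|}.$$

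**Step 2: Estimate the remaining factor.** Under the probability measure with density proportional to $e^{-Z/2}$, the variable $Z$ has the law of $Z'=\sum\beta_n\xi_n^2$, where $\beta_n=\alpha_n/(\alpha_n+\rho^2)\le1$. It remains to estimate $\mathbb E\phi(Z')$.

By interlacing, the mean $k$ of $Z'$ lies in $[N-1,N]$, so $k\ge1$. Its second and fourth central moments are at most $2k$ and $60k^2$.

The classical bounds on Mills' ratio give $0<\phi\le\sqrt{\pi/2}$ and $|\phi(z)-z^{-1/2}|\le z^{-3/2}$. Hence, for an absolute constant $A_1$ and all $z\ge0$,
$$\big|\phi(z)-k^{-1/2}+\tfrac12k^{-3/2}(z-k)\big|\le A_1\big(k^{-3/2}+k^{-5/2}(z-k)^2+k^{-4}(z-k)^4\big).$$
For $z\ge k/2$ this follows from Taylor's theorem for $z^{-1/2}$. For $z<k/2$, the left-hand side is bounded by an absolute constant and $k^{-4}(z-k)^4\ge1/16$.

Taking expectations gives $\mathbb E\phi(Z')=k^{-1/2}+O(k^{-3/2})=N^{-1/2}(1+O(1/N))$, with absolute constants. ∎

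### 3.4 Proof of Theorem 3.5

Put $F(r)=\mu(B(0,r))$, which is positive by Anderson's inequality and separability. In both cases $\{|h|<\infty\}$ is dense and $\{|h|\le1\}$ is compact, so $\mathcal S_\star$ is non-empty.

**Step 1: Two bounds on shifts.** The first is
$$\mu(h+Q)\ge e^{-|h|^p/p}\mu(Q)\qquad\text{for closed symmetric }Q\text{ and }|h|<\infty.\tag{3.9}$$
In case (G) this is Borell's inequality. It follows by averaging the Cameron–Martin densities for $h$ and $-h$ (Bogachev, 1998, Corollary 2.4.3).

In case (B) we argue as Agapiou et al. (2021) do for balls. For finitely supported $h$, average the densities of the shifts by $\pm h$. Then apply the arithmetic–geometric mean inequality and $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$. General $h$ follows by truncation, because $Q$ is closed.

The second bound is that, for $v\in\mathcal S$, $0<a<|v|$ and all sufficiently small $s$,
$$\mu(B(tv,ts))\le e^{-(at)^p/p}F(ts)\qquad\text{for all }t>0.\tag{3.10}$$
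In case (G), $|v|$ is the supremum of $f(v)$ over $f\in\mathcal X^*$ of unit variance. Choose such an $f$ with $f(v)>a$. For small $s$ we have $f\ge at$ on the ball, so its mass is at most $e^{-a^2t^2}\int_{B(tv,ts)}e^{atf}\,d\mu$. By the Cameron–Martin formula, this is $e^{-a^2t^2/2}$ times the mass of a translate of the ball. Anderson's inequality then gives (3.10).

In case (B), choose $d$ with $\sum_{n\le d}|v_n/\sigma_n|^p>a^p$. For small $s$,
$$\sum_{n\le d}\sigma_n^{-p}\big(|x_n+tv_n|^p-|x_n|^p\big)\ge(at)^p\qquad\text{whenever }\max_{n\le d}|x_n|<ts.$$
Translate the first $d$ coordinates of the centre to zero, and apply Anderson's inequality to the translated ball.

**Step 2: Rapid variation.** We claim that $F(\kappa r)/F(r)\to0$ as $r\to0$, for every $\kappa\in(0,1)$. The packing argument is that of Lambley et al. (2026, Lemma 3.6).

By Riesz's lemma and density, for each $k$ there are $h_1,\dots,h_k\in B(0,3/4)$ with $|h_i|<\infty$ and mutual distances exceeding $1/4$. The closed balls of radius $r/8$ about the points $rh_i$ are disjoint and lie in $B(0,r)$. So (3.9) gives $\liminf F(r)/F(r/8)\ge k$, which proves the claim for $\kappa\le1/8$. For $\kappa>1/8$, concavity of $\log F$ gives
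$$\frac{F(r)}{F(\kappa r)}\ge\Big(\frac{F(8\kappa r)}{F(\kappa r)}\Big)^{(1-\kappa)/(7\kappa)}\to\infty.$$

In particular $F(r)=O(r)$, so
$$J(s)=\frac1s\int_0^\infty e^{-t^p/p}F(ts)\,\frac{dt}t$$
is finite. It too satisfies $J(\kappa s)/J(s)\to0$. To see this, take $\eta>0$ and choose $r_0$ with $F(\kappa r)\le\eta F(r)$ for $r\le r_0$. For $s\le r_0$,
$$\kappa sJ(\kappa s)\le\eta\,sJ(s)+e^{-(r_0/s)^p/p},\qquad sJ(s)\ge(\log2)\,F(r_0/4)\,e^{-(r_0/2s)^p/p}.$$
Hence $\limsup J(\kappa s)/J(s)\le\eta/\kappa$, and $\eta$ is arbitrary.

**Step 3: Compare caps with $J$.** Fix $\delta>0$ with $1/\delta\in\mathbb N$. If $\|x/\|x\|-v\|<s$, then $x\in B(tv,(1+\delta)ts)$ for all $t\in[\|x\|,e^{\delta s}\|x\|]$. Tonelli's theorem and (3.10) give, for $a<|v|$ and small $s$,
$$\nu(B_{\mathcal S}(v,s))\le\frac1{\delta s}\int_0^\infty\mu\big(B(tv,(1+\delta)ts)\big)\frac{dt}t\le\frac{1+\delta}{\delta a}\,J\Big(\frac{(1+\delta)s}a\Big).\tag{3.11}$$

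For a lower bound, suppose $|v|<\infty$. Let $f$ be the derivative of the norm at $v$, so that $\|f\|=1$, and put $Q=\{w:\|w\|\le1,\ |f(w)|\le\delta\}$. The function
$$y\mapsto\mu\{w:\|w\|\le r,\ |f(w)-y|\le\delta r\}$$
is even and log-concave, hence largest at $y=0$. Since $1/\delta$ such slabs cover the ball, $\mu(rQ)\ge\delta F(r)$.

By Fréchet differentiability, for small $s$ every $x\in t(v+sQ)$ satisfies $\big|\|x\|/t-1\big|<2\delta s$. It therefore satisfies $\|x/\|x\|-v\|<(1+2\delta)s$. Arguing as for (3.7), and then using (3.9), we obtain
$$\nu\big(B_{\mathcal S}(v,(1+2\delta)s)\big)\ge\frac1{3s}\int_0^\infty\mu(tv+tsQ)\,\frac{dt}t\ge\frac\delta{3|v|}\,J\Big(\frac s{|v|}\Big).\tag{3.12}$$

Since $\delta$ can be arbitrarily small, (3.11), (3.12) and Step 2 show that $\nu(B_{\mathcal S}(v,s))/J(s/a)$ tends to $0$ if $a<|v|$ and to $\infty$ if $a>|v|$. This gives (3.3) as before.

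Taking $\kappa=1$ shows that caps centred outside $\mathcal S_\star$ are negligible relative to caps centred in $\mathcal S_\star$. Under transitivity, caps of equal radius centred in $\mathcal S_\star$ have equal mass. ∎

## 4 Discussion

We return to the Hilbert sphere. Given a continuous potential $\Phi\colon\mathcal S\to\mathbb R$ with $e^{-\Phi}$ integrable, let $\nu^\Phi$ be the posterior with density proportional to $e^{-\Phi}$ relative to $\nu_{m,C}$. The next corollary extends parts (a) and (b) of Lambley et al. (2026, Corollary 4.4) to all means.

**Corollary 4.1.** *If $m$ is admissible, then $\nu^\Phi$ has an exhaustive OM functional equal to $\Phi$ on $\mathcal S_\star$ and $+\infty$ elsewhere. Its weak modes are the minimisers of $\Phi$ on the compact set $\mathcal S_\star$. If $m$ is inadmissible, then $\nu^\Phi$ has no weak mode.*

*Proof.* By continuity, $\nu^\Phi(B_{\mathcal S}(v,\theta))/\nu_{m,C}(B_{\mathcal S}(v,\theta))$ converges to a fixed positive multiple of $e^{-\Phi(v)}$. Apply Theorem 3.1. ∎

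Adding a mean therefore does not repair MAP estimation. If $m$ is admissible and $P_Lm\ne0$, the weak MAP estimator is $P_Lm/\|P_Lm\|$ whatever the data. If $m$ is inadmissible, no continuous potential produces one.

Strong modes are more fragile still.

**Proposition 4.2.** *The measure $\nu_{m,C}$ has a strong mode if and only if $m\in L$.*

*Proof.* Suppose $m\in L$, and take $e\in\mathcal S_\star$, so that $m=\|m\|e$. We adapt the conditioning argument of Lambley et al. (2026).

For $v\in\mathcal S$ put $\tau_v=\langle X,v\rangle$, with variance $\sigma_v^2\le\lambda_1$. The conditional covariance of $X$ given $\tau_v$ is a rank-one perturbation of $C$, so its $n$th eigenvalue is at least $\lambda_{n+1}$. Anderson's inequality gives
$$\nu_{m,C}(B_{\mathcal S}(v,\theta))\le\mathbb E\,G_0\big((\tau_v)_+\tan\theta\big),\qquad G_0(r)=\mathbb P\Big[\sum_{n\ge1}\lambda_{n+1}\xi_n^2<r^2\Big],$$
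with equality for $v=e$.

By Cauchy–Schwarz, $\langle m,v\rangle=\langle Cm,v\rangle/\lambda_1\le\sigma_v\|m\|/\sqrt{\lambda_1}$. Hence $(\tau_v)_+$ is stochastically dominated by $\sqrt{\lambda_1}\,(\xi_0+\|m\|/\sqrt{\lambda_1})_+$, which has the law of $(\tau_e)_+$. So $e$ maximises the cap mass for every $\theta<\pi/2$, and is a strong mode.

Now suppose $m\notin L$, and choose $\psi_j\perp L$ with $m_j\ne0$. By Theorem 3.1, a strong mode must be some $e\in\mathcal S_\star$. Condition on $X\in K(e,\theta)$, and use the notation of Lemma 3.9.

The conditional density of $\tau$ is a Gaussian density of variance $\lambda_1$ multiplied by the log-concave function $t\mapsto G(t_+\tan\theta)$. Its variance is therefore at most $\lambda_1$ (Brascamp and Lieb, 1976, Theorem 5.1). By Lemma 3.9, its mean $\bar\tau$ tends to infinity. So $\tau/\bar\tau\to1$ in probability. Since $|X_j|<\tau\tan\theta$, the same lemma gives $X_j\to0$ in probability.

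Let $U$ rotate the plane spanned by $e$ and $\psi_j$ through the angle $m_j/\bar\tau$, from $e$ towards $\psi_j$, and fix its orthogonal complement. Write $(\tau',X_j')$ for the rotated coordinates. Then, in probability,
$$X_j'\to m_j,\qquad\tau'-\tau\to0,\qquad\tau'^2-\tau^2=X_j^2-X_j'^2\to-m_j^2.$$
Let $f$ be the unconditioned Gaussian density of $(\tau,X_j)$. A change of variables and Fatou's lemma give
$$\liminf_{\theta\to0}\frac{\nu_{m,C}(B_{\mathcal S}(Ue,\theta))}{\nu_{m,C}(B_{\mathcal S}(e,\theta))}=\liminf_{\theta\to0}\mathbb E\Big[\frac{f(\tau',X_j')}{f(\tau,X_j)}\,\Big|\,X\in K(e,\theta)\Big]\ge\exp\Big(\frac{m_j^2}{2\lambda_1}+\frac{m_j^2}{2\lambda_j}\Big)>1.$$
So $e$ is not a strong mode. ∎

Projected normal measures thus fall into three classes:

| Mean | Exhaustive OM functional | Weak mode | Strong mode |
|---|---|---|---|
| $m\in L$ | yes | yes | yes |
| admissible, $m\notin L$ | yes | yes | no |
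| inadmissible | no | no | no |

Lie and Sullivan (2018) showed that a measure can have weak modes but no strong mode. The middle row shows that this already occurs for a standard distribution of directional statistics, taken in infinite dimensions.

## 5 Future work

Theorem 3.4 is proved only for $m=0$, and exact asymptotics for non-zero means remain to be found. Theorem 3.5 does not cover non-zero means, non-smooth norms such as the supremum norm, or Besov exponents $p>2$. Without transitivity, it locates the possible weak modes but does not compare the points of $\mathcal S_\star$ with one another. It would be interesting to know whether the OM functional can then be finite and non-constant on that set.
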